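# The minimax risk and the optimal bandwidth of subsample Gaussian kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a $d$-dimensional density can be estimated by the ordinary, equally weighted Gaussian kernel estimator built on $r$ points selected from a sample of size $n$. Zhang et al. (2022) stated the pointwise mean squared error rate $r^{-8(1-\delta)/(d+6)}$ for $r=O(n^{1/d})$. We consider densities that are $\beta$-Hölder and bounded away from zero in the region of interest, for any $\beta>0$ and any $r\le n^{1-\epsilon}$. For $r^{-1/d}\le h\le1/2$, we show that the smallest risk attainable with bandwidth $h$ has order
$$\exp\{-\Theta(r^{2/d}h^2)\}+\{h^2/\log(1/h)\}^{\beta}+n^{-2\beta/(2\beta+d)}.$$
The optimal rate is therefore $r^{-2\beta/d}+n^{-2\beta/(2\beta+d)}$, with no logarithmic factor, and it is attained at $h\asymp r^{-1/d}\sqrt{\log r}$. The upper bound comes from an explicit selection rule. The lower bound on the rate also holds for arbitrary nonnegative weights, locations and bandwidth matrices. For $\beta=2$ the optimal rate is faster than the earlier one when $d\le6$, and we show that the earlier statement fails when $d\ge7$.

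## 1 Introduction

Let $x_1,\dots,x_n$ be independent observations from an unknown density $p$ on $\mathbb R^d$. Suppose that only $r$ of them, $x_1^*,\dots,x_r^*$, can be kept, and that these are then analyzed as if they were the whole data set. For density estimation, this means computing
$$\widehat p_h^*(z)=\frac1r\sum_{i=1}^rK_h(z-x_i^*),\qquad K_h(x)=(2\pi h^2)^{-d/2}e^{-|x|^2/(2h^2)}.\tag{1}$$
With a random subsample and a twice differentiable density, the mean squared error (MSE) has order $r^{-4/(d+4)}$. We ask how much a careful selection can gain.

Existing guarantees for equally weighted subsamples are of two main kinds: design-based and discrepancy-based. The design-based method SPARTAN of Zhang et al. (2022) transports the sample to the unit cube and keeps the points nearest to a space-filling design. For a smooth density bounded above and below on a compact convex domain, $d\ge2$ and $r=O(n^{1/d})$, their Theorem 1 states that
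$$\mathrm{MSE}(\widehat p_h^*(z))=O\big(r^{-2(1-\delta)}h^{-d-2}\big)+O(h^4)\tag{2}$$
for every $\delta>0$. This leads to the rate $r^{-8(1-\delta)/(d+6)}$. Discrepancy-based methods halve the sample repeatedly (Phillips and Tai, 2020; Tai, 2022; Dwivedi and Mackey, 2024). In fixed dimension, Tai (2022) approximates the full-sample estimator to within $O(1/(rh^d))$, which is optimal for worst-case data. For smoothness $\beta\le2$, the resulting MSE is $O(r^{-2\beta/(\beta+d)})$ plus the full-sample error.

Faster rates have been obtained by changing the estimator. The closest work is Turner, Liu and Rigollet (2021), whose $L_2$ rates we square here. With unequal weights and a higher-order kernel, they come within an arbitrarily small power of $r^{-2\beta/d}$. Their lower bound is $(r\log n)^{-2\beta/d}$, which they attain with a decoder that is not a kernel estimator. For equal weights and $d=1$, they show that the Gaussian kernel cannot beat $r^{-2\beta/(\beta+1)}$, up to logarithms, over a class of densities that may vanish. Positive quadrature rules on random nodes also rely on adjustable weights (Hayakawa et al., 2022; Neumayer et al., 2026).

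In this paper we keep the estimator (1) unchanged and determine its minimax risk where the density is bounded below. We replace the first term of (2) by $\exp(-cr^{2/d}h^2)$ and the second by $\{h^2/\log(1/h)\}^\beta$, and add only the unavoidable full-sample term. All three terms have matching lower bounds, up to the constant in the exponent. The subsample size may be as large as $n^{1-\epsilon}$, and the support need not be compact or convex. In particular, $r\asymp n^{d/(2\beta+d)}$ equally weighted observations are necessary and sufficient to attain the full-sample minimax rate. This holds even for $\beta>2$, where the Gaussian estimator on the full sample does not attain that rate.

The construction draws on several earlier ideas.

- Moving well-spread points to obtain an equal-weight rule of optimal size is the strategy of Bondarenko et al. (2013).
- Our local clusters approximate the averaging sets of Seymour and Zaslavsky (1984). Lotz and Klatt (2026) use such sets to suppress low frequencies of point processes.
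- We find clusters among the data by a differencing scheme in the style of Karmarkar and Karp (1982), Wagner (2002) and Turner, Meka and Rigollet (2020).
- Reducing bias by altering the points is known as data sharpening (Choi and Hall, 1999; Hall and Minnotte, 2002). Related deconvolution steps appear in Kruijer et al. (2010) and Hangelbroek and Ron (2010).
- One of our lower bounds uses an auxiliary function with a sign condition of the kind in Cohn and Elkies (2003).

## 2 Preliminaries

### 2.1 Band-limited functions

Write $\mathcal Ff(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. We say that $f$ is *band-limited to $L$* if it is a Schwartz function and $\mathcal Ff$ vanishes for $|\xi|>L$. For such functions we write $f_T(x)=T^df(Tx)$. Fix a real even function $\psi$, band-limited to $2$, with $\mathcal F\psi=1$ on the unit ball. It integrates to one, and all its higher moments vanish.

By Poisson summation,
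$$\ell^d\sum_{a\in\ell\mathbb Z^d}f(a)=\int f\qquad\text{if $f$ is band-limited to }3/\ell.\tag{3}$$
Applying (3) to $f(\cdot)\psi_L(x-\cdot)$ gives the sampling formula
$$f(x)=\ell^d\sum_{a\in\ell\mathbb Z^d}f(a)\psi_L(x-a)\qquad\text{if $f$ is band-limited to }L\le1/\ell.\tag{4}$$
Since $\psi$ decays rapidly, there is a constant $C_0\ge1$ such that
$$\lambda^d\sum_{j\in\mathbb Z^d}\sup_{|u|\le1}\big(|\psi|+|\nabla\psi|\big)(\lambda j+u)\le C_0\qquad(0<\lambda\le1).\tag{5}$$

### 2.2 Moment matching

Replacing a design point by its nearest observation moves it by about $n^{-1/d}$, which is too much for our purposes. We instead replace it by a bounded number of observations whose errors cancel.

Fix an integer $m\ge1$. Let $\Phi:[-1,1]^d\to\mathbb R^D$ list the monomials of degrees $1,\dots,m$, each minus its mean over the cube. The *score* of a block of points $u=(u_1,\dots,u_j)$ is $\Sigma(u)=\sum_i\Phi(u_i)$. A density is *$\Gamma$-flat* on a set if it vanishes outside the set and the ratio of its essential supremum to its essential infimum on the set is at most $\Gamma$.

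Lemma S1 provides an integer $k_0$, a number $\omega_0\in(0,1]$ and a set $W$ of blocks of $k_0$ points. The score of a uniform random element of $W$ has a flat density on $[-\omega_0,\omega_0]^D$.

> **Algorithm 1.** Select a moment-matched block from $Y_1,\dots,Y_N\in[-1,1]^d$.
>
> *Step 1.* Form consecutive blocks of $k_0$ points and keep those in $W$. Put $g=\lceil N^{1/(2D)}\rceil$ and $\omega_j=\omega_0(2g)^{-j}$.
>
> *Step 2.* For $j=0,\dots,2Dm-1$, divide $[-\omega_j,\omega_j]^D$ into $(2g)^D$ congruent cubes. For each pair of opposite cubes $I$ and $-I$, merge the blocks with score in $I$ one-to-one, in index order, with the blocks with score in $-I$. Keep only the merged blocks with score in $[-\omega_{j+1},\omega_{j+1}]^D$.
>
> *Step 3.* Return the first surviving block. If there is none, report failure.

A returned block has $k=2^{2Dm}k_0$ points, a number that does not depend on $N$.

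**Lemma 1.** *Suppose that $Y_1,\dots,Y_N$ are independent with a $\Gamma$-flat density on $[-1,1]^d$. With probability at least $1-Ce^{-c\sqrt N}$, Algorithm 1 returns a block $u$ with $\|\Sigma(u)\|_\infty\le N^{-m}$. The constants depend only on $d,m,\Gamma$.*

## 3 Main algorithm

The algorithm has two parameters, $b>1$ and $\epsilon\in(0,1)$, and requires $r\le n^{1-\epsilon}$. Take $m=\lceil4d/\epsilon\rceil$, let $k$ be the corresponding block size, and set
$$w=k/r,\qquad\ell=(4bw)^{1/d},\qquad\tau=n^{-(1-\epsilon/2)/d},$$
$$B=\lceil16b^2\rceil+3d,\qquad R=2C_0B^2,\qquad\lambda=1/(6C_0R),\qquad J=\lceil2R\rceil+5.$$
Thus $r^{-1/d}\le\ell\le Cr^{-1/d}$ and $\tau\le n^{-\epsilon/(2d)}r^{-1/d}$.

A *site* is a point $a\in\Lambda=\ell\mathbb Z^d$, and its *cell* is $Q_a=a+[-\ell/2,\ell/2)^d$. Let $U_y$ be the uniform distribution on $y+[-\tau,\tau]^d$, and let $\mu_n$ be the empirical distribution. A site and its cell are *regular* if
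$$\ell^d/(2b)\le\mu_n(Q_a)\le2b\ell^d.$$
A *run* is a maximal string of consecutive regular sites in the first coordinate direction $e_1$.

The input is a *target* $\nu$, which is the distribution that the subsample should imitate.

**Definition 1.** A probability measure $\nu$ is *admissible* if $\frac12\mu_n(Q_a)\le\nu(Q_a)\le2\mu_n(Q_a)$ for all $a\in\Lambda$.

An admissible target gives each regular cell a mass between $w$ and $16b^2w$. The algorithm transports this mass to the lattice in units of $w$. It then moves one unit per site to cancel the low frequencies of the error. Finally, it realizes each unit by $k$ observations.

> **Algorithm 2.** Transport, displace and match.
>
> *Step 1 (transport).* In each run $a_1,a_2,\dots$, let $c_i\in[0,w)$ be the remainder of $\nu(Q_{a_1}\cup\dots\cup Q_{a_i})$ modulo $w$. Send the fraction $c_i/\nu(Q_{a_i})$ of $\nu|_{Q_{a_i}}$ to $a_{i+1}$ and the rest to $a_i$. At the last site of the run, this fraction stays unsent. Each regular site $a$ receives mass $n_aw$, with $n_a$ an integer. Spread this mass according to $U_a$. Let $\nu_1$ and $\nu_2$ be the sent and unsent parts of $\nu$, and let $\pi$ be the resulting coupling of $\nu_1$ with $w\sum n_aU_a$.
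>
> *Step 2 (displace).* Solve equation (6) below for $v=(v_a)_{a\in\Lambda}$. Give each regular site $a$ one *node* at $a+v_a$ and $n_a-1$ nodes at $a$.
>
> *Step 3 (match).* Color each node by its rank at its site and by the residue of $a/\ell$ modulo $J$. Split the sample in advance, by index, into $BJ^d$ nearly equal groups, one per color. For each node $y$, choose $y'\in n^{-3}\mathbb Z^d$ with $\|y-y'\|_\infty\le n^{-3}$. Apply Algorithm 1 to the rescaled observations of its group in the cube $y'+[-\tau,\tau]^d$. The node *fails* if Algorithm 1 fails or if this cube meets a non-regular cell. Otherwise, select the $k$ returned observations.
>
> *Step 4 (fill).* Round the numbers $r\nu_2(Q_a)$ up or down, preserving their sum. Add $k$ for each failed node of site $a$. Select that many unused observations from $Q_a$.

To state the equation in Step 2, let $\theta(x)=\lambda^d\psi(\lambda x/\ell)$. Let $t\sim U[0,1]$ and $\zeta\sim U_0$ be independent. The equation is
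$$v=-F-\mathcal N(v),\qquad\sup_a|v_a|\le R\ell,\tag{6}$$
where
$$F_a=\frac1w\int(y-x)\,\mathrm E\,\theta\big(x+t(y-x)-a\big)\,d\pi(x,y),$$
$$\mathcal N_a(v)=\sum_{a'\in\Lambda}v_{a'}\,\mathrm E\big\{\theta(a'-a+\zeta+tv_{a'})-\theta(a'-a)\big\}.$$
Lemma S3 shows that the right side of (6) is a $\frac12$-contraction. Section B shows that the algorithm selects exactly $r$ distinct observations once $n$ exceeds a constant $n_0$. For $n\le n_0$ we select any $r$ observations.

The target $\nu=\mu_n$ gives a subsample that does not depend on the bandwidth, but it inherits the bias of the Gaussian kernel. To reduce this bias we deconvolve. Given $\beta>0$ and $h\le1/2$, put $\gamma=\min(\beta,1)$ and
$$T=\min\Big\{\frac{\sqrt{\gamma\log(1/h)}}{4h},\ \frac1{2\ell},\ n^{1/(2\beta+d)}\Big\},\qquad\eta=T^{-\min(\gamma/4,\epsilon/6)}.\tag{7}$$
Define $G$ by $\mathcal FG(\xi)=\mathcal F\psi(\xi/T)e^{h^2|\xi|^2/2}$, and let $q=G*\mu_n$. Call a site $a$ *stable* if $a+j\ell e_1$ is regular for all integers $0\le j\le\eta/\ell$, and
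$$|\ell^dq(a)-\mu_n(Q_a)|\le\eta^{3/2}\ell^d.$$
Let $V$ be the union of the stable cells. The *sharpened target* is
$$\nu=\ell^d\sum_{a\text{ stable}}q(a)\delta_a+\kappa\,\mu_n|_{V^c},\tag{8}$$
where $\kappa$ makes the total mass one. If (8) does not define an admissible target, we use $\mu_n$ instead.

For a target with $O(n)$ atoms, Algorithm 2 costs $n^{1+O(\delta)}$ operations for any fixed $\delta>0$, counting an evaluation of $\psi$ as one operation. Steps 1, 3 and 4 require only sorting and addition. Step 2 needs accuracy of order $n^{-3}$, and hence $O(\log n)$ iterations. At this accuracy, $\theta$ can be truncated at radius $n^\delta\ell$, and each expectation can be computed by a rule of high fixed order with $n^\delta$ nodes. Forming (8) takes at most $nr$ further evaluations of $G$.

## 4 Theoretical results

Let $d\ge1$. Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $\Omega_0\subset\Omega$ be a compact set containing a ball. Choose $b$ large enough that $b^{-1}<|\Omega|<b$. We use two conditions on a density $p$ on $\mathbb R^d$.

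- **Condition (i).** $b^{-1}\le p\le b$ on $\Omega$.
- **Condition (ii).** With $\beta_0=\lceil\beta\rceil-1$, the derivatives of $p$ of orders $1,\dots,\beta_0$ exist and are bounded by $M$ on $\Omega$. Those of order $\beta_0$ are $(\beta-\beta_0)$-Hölder on $\Omega$ with constant $M>0$.

Nothing is assumed outside $\Omega$, and the algorithm does not use $\Omega$. For a density on a compact convex domain, as in Zhang et al. (2022), take $\Omega$ to be the interior of the domain. Gaussian and $t$ mixtures satisfy both conditions on any ball, for suitable $b$ and $M$.

Let $\mathcal P_\beta$ be the class of densities satisfying both conditions, and define the risk
$$\mathcal R(\widetilde p)=\sup_{p\in\mathcal P_\beta}\ \sup_{z\in\Omega_0}\mathrm E\{\widetilde p(z)-p(z)\}^2.$$
The positive constants $c,C$ may depend on $d,b,\epsilon,\beta,M,\Omega,\Omega_0$, but not on $n,r,h$ or $p$. All proofs are in the Supplemental Material.

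**Theorem 1.** *Let $\beta>0$, $r\le n^{1-\epsilon}$ and $r^{-1/d}\le h\le1/2$. For the subsample selected by Algorithm 2 with the sharpened target, the estimator (1) satisfies*
$$\mathcal R(\widehat p_h^*)\le C\Big\{e^{-cr^{2/d}h^2}+\Big(\frac{h^2}{\log(1/h)}\Big)^\beta+n^{-2\beta/(2\beta+d)}\Big\}.$$

The lower bound covers a wider class of estimators. For a symmetric positive definite matrix $\mathbf H$, let $K_{\mathbf H}$ be the centered Gaussian density with covariance $\mathbf H^2$.

**Theorem 2.** *Let $\widetilde p=K_{\mathbf H}*\mu$, where $\mu$ is a probability measure with at most $r$ atoms. Both $\mu$ and $\mathbf H$ may depend on the whole sample and on external randomness. Then*
$$\mathcal R(\widetilde p)\ge c\big\{r^{-2\beta/d}+n^{-2\beta/(2\beta+d)}\big\}.\tag{9}$$
*If $\mathbf H=h\mathbf I_d$ for a deterministic $h\in[r^{-1/d},1/2]$, then also*
$$\mathcal R(\widetilde p)\ge c\Big\{e^{-Cr^{2/d}h^2}+\Big(\frac{h^2}{\log(1/h)}\Big)^\beta+n^{-2\beta/(2\beta+d)}\Big\}.\tag{10}$$
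*Both bounds remain true if the supremum is restricted to densities that vanish outside $\Omega$.*

**Corollary 1.** *Let $C_*$ and then $r_0$ be sufficiently large constants. If $r_0\le r\le n^{1-\epsilon}$ and $h=C_*r^{-1/d}\sqrt{\log r}$, the estimator of Theorem 1 satisfies*
$$\mathcal R(\widehat p_h^*)\asymp r^{-2\beta/d}+n^{-2\beta/(2\beta+d)}.$$
*Conversely, let $r\to\infty$. If any selection rule attains risk $O(r^{-2\beta/d})$ with deterministic bandwidths $h\in[r^{-1/d},1/2]$, then $h\asymp r^{-1/d}\sqrt{\log r}$.*

So neither unequal nonnegative weights nor freely placed centers improve the rate of the Gaussian estimator. The table compares the exponents of $1/r$ for $\beta=2$, omitting the full-sample term. In the range $r=O(n^{1/d})$, $d\ge2$, that term is also of smaller order than $r^{-8/(d+6)}$.

| Method | Exponent | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d=6$ |
|---|---|---|---|---|---|---|
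| Random subsample | $4/(d+4)$ | $2/3$ | $4/7$ | $1/2$ | $4/9$ | $2/5$ |
| From Tai (2022) | $4/(d+2)$ | $1$ | $4/5$ | $2/3$ | $4/7$ | $1/2$ |
| From (2), as $\delta\to0$ | $8/(d+6)$ | $1$ | $8/9$ | $4/5$ | $8/11$ | $2/3$ |
| Corollary 1 | $4/d$ | $2$ | $4/3$ | $1$ | $4/5$ | $2/3$ |

The main tool behind Theorem 1 needs no smoothness. Let $\Delta(z)$ be the distance from $z$ to the complement of $\Omega$.

**Proposition 1.** *Assume Condition (i) and $r\le n^{1-\epsilon}$. With probability at least $1-Ce^{-n^c}$, the following holds simultaneously for all admissible targets $\nu$, all $h\in[r^{-1/d},1]$ and all $z\in\Omega$. The subsample selected by Algorithm 2 satisfies*
$$|\widehat p_h^*(z)-K_h*\nu(z)|\le C\big\{e^{-cr^{2/d}h^2}+h^{-d}e^{-\Delta(z)^2/(8h^2)}+n^{-1}\big\}.$$

Taking $\nu=\mu_n$ improves (2) without reference to a Hölder class. Consider any $z\in\Omega$ at which the full-sample estimator has bias $O(h^2)$, which is the bias bound used by Zhang et al. (2022). One subsample then gives, for all these bandwidths,
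$$\mathrm{MSE}(\widehat p_h^*(z))=O\big(e^{-cr^{2/d}h^2}+h^4+(nh^d)^{-1}\big).$$

For $d\ge7$, the exponent $8/(d+6)$ exceeds $4/d$. In those dimensions (2) is false, however smooth $p$ is.

**Proposition 2.** *Let $r\to\infty$ and $h=O(r^{-\alpha})$ with $\alpha>1/d$. For every density $p$ and every selection rule, $\limsup\mathrm{MSE}(\widehat p_h^*(z))\ge p(z)^2$ for almost every $z$.*

The bandwidth recommended from (2) has $\alpha=2(1-\delta)/(d+6)$. This exceeds $1/d$ when $d\ge7$ and $\delta<(d-6)/(2d)$. The derivation of (2) identifies the Hardy–Krause variation with the integral of the norm of the gradient, and these differ when $d\ge2$.

## 5 Discussion

We have determined the optimal rate and the optimal order of the bandwidth for the equally weighted subsample Gaussian estimator. The logarithms cancel for a simple reason. Hiding the gaps between $r$ points requires $h\gtrsim r^{-1/d}\sqrt{\log r}$. Sharpening recovers frequencies up to order $\sqrt{\log(1/h)}/h$, which at that bandwidth is $r^{1/d}$.

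The results concern interior points and fixed dimension. The constants in the exponential terms of Theorems 1 and 2 do not match, and their optimal value remains open. The block size $k$ given by the proof is very large, so Algorithm 2 establishes rates and is not proposed for use at moderate $r$. We report no numerical experiments. A practical version of the matching step and a data-driven choice of $\beta$ are natural next questions.

## References

Bondarenko, A., Radchenko, D. and Viazovska, M. (2013). Optimal asymptotic bounds for spherical designs. *Annals of Mathematics* 178, 443–452.

Choi, E. and Hall, P. (1999). Data sharpening as a prelude to density estimation. *Biometrika* 86, 941–947.

Cohn, H. and Elkies, N. (2003). New upper bounds on sphere packings I. *Annals of Mathematics* 157, 689–714.

Dwivedi, R. and Mackey, L. (2024). Kernel thinning. *Journal of Machine Learning Research* 25.

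Hall, P. and Minnotte, M. C. (2002). High order data sharpening for density estimation. *Journal of the Royal Statistical Society B* 64, 141–157.

Hangelbroek, T. and Ron, A. (2010). Nonlinear approximation using Gaussian kernels. *Journal of Functional Analysis* 259, 203–219.

Hayakawa, S., Oberhauser, H. and Lyons, T. (2022). Positively weighted kernel quadrature via subsampling. *NeurIPS*.

Karmarkar, N. and Karp, R. M. (1982). The differencing method of set partitioning. Technical report, University of California, Berkeley.

Kruijer, W., Rousseau, J. and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electronic Journal of Statistics* 4, 1225–1257.

Lotz, L. and Klatt, M. A. (2026). Persistence of asymptotic variance under transport: from hyperfluctuation to stealthy hyperuniformity. arXiv:2605.22803.

Neumayer, S., Schäfer, M. and Ullrich, T. (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

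Phillips, J. M. and Tai, W. M. (2020). Near-optimal coresets of kernel density estimates. *Discrete & Computational Geometry* 63, 867–887.

Seymour, P. D. and Zaslavsky, T. (1984). Averaging sets: a generalization of mean values and spherical designs. *Advances in Mathematics* 52, 213–240.

Tai, W. M. (2022). Optimal coreset for Gaussian kernel density estimation. *Symposium on Computational Geometry*. arXiv:2007.08031.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Turner, P., Liu, J. and Rigollet, P. (2021). A statistical perspective on coreset density estimation. *AISTATS*. arXiv:2011.04907.

Turner, P., Meka, R. and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. *COLT*.

Wagner, D. (2002). A generalized birthday problem. *CRYPTO*.

Zhang, J., Meng, C., Yu, J., Zhang, M., Zhong, W. and Ma, P. (2022). An optimal transport approach for selecting a representative subsample with application in efficient kernel density estimation. arXiv:2206.01182.

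# Supplemental Material

## A Essential lemmas

The first lemma is a nondegenerate form of the existence of averaging sets (Seymour and Zaslavsky, 1984). We include a proof.

**Lemma S1.** *There are $k_0$, $\omega_0\in(0,1]$, $\Gamma<\infty$ and a Borel set $W\subset[-1,1]^{dk_0}$ of positive measure, all depending only on $d$ and $m$, such that the score of a uniform element of $W$ has a $\Gamma$-flat density on $[-\omega_0,\omega_0]^D$.*

*Proof.* For every nonzero $e\in\mathbb R^D$, the polynomial $e\cdot\Phi$ is nonconstant and has mean zero.

Because it is nonconstant, the vectors $\partial_j\Phi(x)$, for $x\in(-1,1)^d$ and $j\le d$, span $\mathbb R^D$. Hence $\Sigma$ is a submersion on a nonempty open set $O$ of blocks of $D$ interior points. The image $\Sigma(O)$ is open. Fix a point $y\in\Sigma(O)$.

Because $e\cdot\Phi$ takes both signs, the convex cone generated by $\Phi((-1,1)^d)$ is all of $\mathbb R^D$. Write $-y=\sum_i\alpha_i\Phi(t_i)$, a finite sum with $\alpha_i\ge0$. For a large integer $j$, the vector $-j^{-1}\sum_i\lfloor j\alpha_i\rfloor\Phi(t_i)$ is close to $y$, so it equals $\Sigma(u')$ for some $u'\in O$.

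Concatenate $j$ copies of $u'$ and $\lfloor j\alpha_i\rfloor$ copies of each $t_i$. This gives an interior block $u^0$, of some length $k_0$, with $\Sigma(u^0)=0$ and with $\Sigma$ a submersion at $u^0$. Complete $\Sigma$ to a system of smooth local coordinates vanishing at $u^0$. Let $W$ be the preimage, in this chart, of a small cube $[-\omega_0,\omega_0]^{dk_0}$. The Jacobian is bounded above and below on $W$. Integrating out the added coordinates proves the claim. ∎

**Proof of Lemma 1.** We show by induction that, except with probability $Ce^{-c\sqrt N}$, round $j$ starts with $N_j\ge c_jN$ disjoint blocks. We also show that, given all earlier decisions and cube labels, their scores are independent with $\Gamma_j$-flat densities on $[-\omega_j,\omega_j]^D$. The constants $c_j$ and $\Gamma_j$ do not depend on $N$.

For $j=0$ this follows from Lemma S1 and the Chernoff bound, because the joint density of a block is $\Gamma^{k_0}$-flat.

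In round $j$ there are $(2g)^D\le4^D\sqrt N$ cubes. Each score falls in each cube with probability at least $\Gamma_j^{-1}(2g)^{-D}$. By the Chernoff and union bounds, except with probability $Ce^{-c\sqrt N}$, every cube receives at least $N_j/\{2\Gamma_j(2g)^D\}$ scores. At least $N_j/(4\Gamma_j)$ pairs are then formed.

Condition on the cube containing each score. This determines the pairing, and the scores remain independent and $\Gamma_j$-flat on their cubes. The sum of independent uniform variables on $I$ and $-I$ has the product triangular density on $[-2\omega_{j+1},2\omega_{j+1}]^D$. The density of a merged score is this triangular density times a function that varies by a factor of at most $\Gamma_j^2$.

Each pair is therefore kept, independently, with probability at least $\Gamma_j^{-2}(3/4)^D$. Given which pairs are kept, their scores are independent and $2^D\Gamma_j^2$-flat on $[-\omega_{j+1},\omega_{j+1}]^D$. One more Chernoff bound completes the induction.

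Finally, $\omega_{2Dm}\le g^{-2Dm}\le N^{-m}$. ∎

**Lemma S2.** *Let $s$ be a positive integer.*

*(a) If $Lh\ge c_0>0$, then, with $C_s$ depending also on $c_0$,*
$$|K_h-K_h*\psi_L|(x)\le C_se^{-L^2h^2/8}h^{-d}(1+|x|/h)^{-s}.$$

*(b) Let $f$ be a fixed function band-limited to $L_0$, let $\mathbf H$ have operator norm $h$, and let $T>0$. Define $G$ by $\mathcal FG(\xi)=\mathcal Ff(\xi/T)e^{|\mathbf H\xi|^2/2}$. Then $K_{\mathbf H}*G=f_T$, $\int G=\int f$, and*
$$|G(x)|\le C_se^{L_0^2h^2T^2}T^d(1+T|x|)^{-s}.$$

*Proof.* For a Schwartz function $\phi$, the quantity $(1+|x|)^s|\phi(x)|$ is at most $C_s$ times the sum of the $L_1$ norms of the derivatives of $\mathcal F\phi$ up to order $s$.

For (a), rescale by $h$. The Fourier transform becomes $e^{-|\xi|^2/2}\{1-\mathcal F\psi(\xi/(Lh))\}$. It vanishes for $|\xi|\le Lh$. Elsewhere its derivatives are at most $C_se^{-|\xi|^2/4}\le C_se^{-L^2h^2/8}e^{-|\xi|^2/8}$.

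For (b), rescale by $1/T$. The Fourier transform becomes $\mathcal Ff(\xi)e^{T^2|\mathbf H\xi|^2/2}$, which is supported in $|\xi|\le L_0$. Its derivatives are at most $C_s(1+h^2T^2)^se^{L_0^2h^2T^2/2}\le C_s'e^{L_0^2h^2T^2}$. ∎

**Lemma S3.** *Let $\nu$ be admissible. Then $1\le n_a\le B$ at each regular site, and (6) has a unique solution. The signed measure*
$$\sigma=w\sum_{a\text{ regular}}n_aU_a-\nu_1+w\sum_{a\in\Lambda}(U_{a+v_a}-U_a)$$
*satisfies $|\sigma|(Q_a)\le C\ell^d$ for all $a$. Moreover, $\int f\,d\sigma=0$ for every $f$ band-limited to $\lambda/\ell$.*

*Proof.* The $i$th site of a run receives mass $\nu(Q_{a_i})-c_i+c_{i-1}$, where $c_0=0$. This is a multiple of $w$. It is positive because $c_i<w\le\nu(Q_{a_i})$, and it is less than $(16b^2+1)w$. Hence $1\le n_a\le B$.

The coupling $\pi$ is concentrated on $|x-y|\le B\ell$, and $\pi(Q_{a'}\times\mathbb R^d)\le Bw$ for every $a'$. By (5),
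$$\sum_{a\in\Lambda}\sup_{|u|\le\ell/\lambda}|\theta(a+u)|\le C_0,\qquad\sum_{a\in\Lambda}\sup_{|u|\le\ell/\lambda}|\nabla\theta(a+u)|\le C_0\lambda/\ell.$$
Split the integral defining $F_a$ according to the cell $Q_{a'}$ containing $x$. The argument of $\theta$ is within $2B\ell\le\ell/\lambda$ of $a'-a$. Therefore $|F_a|\le C_0B^2\ell=R\ell/2$.

If $|v_{a'}|\le R\ell$, then $|\zeta+tv_{a'}|\le2R\ell\le\ell/\lambda$. By the product rule and the mean value theorem, the derivative of the $a'$th summand of $\mathcal N_a$ with respect to $v_{a'}$ has norm at most
$$3R\ell\sup_{|u|\le\ell/\lambda}|\nabla\theta(a'-a+u)|.$$
On the ball $\sup_a|v_a|\le R\ell$, the map $\mathcal N$ thus has Lipschitz constant at most $3RC_0\lambda=1/2$ in the supremum norm. Since $\mathcal N(0)=0$, the map $v\mapsto-F-\mathcal N(v)$ is a contraction of this ball into itself. This proves existence and uniqueness.

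The bound on $|\sigma|(Q_a)$ follows because every site contributes mass $O(w)=O(\ell^d)$, located within distance $O(\ell)$ of that site.

Now let $f$ be band-limited to $\lambda/\ell$. By (4), $\nabla f(x)=\sum_a\theta(x-a)\nabla f(a)$. Integrating along segments gives
$$\int\{f(y)-f(x)\}\,d\pi=w\sum_aF_a\cdot\nabla f(a)$$
and
$$\sum_{a'}\int f\,d(U_{a'+v_{a'}}-U_{a'})=\sum_{a'}v_{a'}\cdot\mathrm E\nabla f(a'+\zeta+tv_{a'})=\sum_a\{v_a+\mathcal N_a(v)\}\cdot\nabla f(a).$$
All sums converge absolutely. Hence $\int f\,d\sigma=w\sum_a\{F_a+v_a+\mathcal N_a(v)\}\cdot\nabla f(a)=0$. ∎

## B Proof of Proposition 1

We may assume that $n$ is large. We use repeatedly that $\ell\le Ch$ and $h^{-d}\le n$.

**The algorithm selects exactly $r$ distinct observations.** The cube of a node of site $a$ lies in $a+[-(R+2)\ell,(R+2)\ell]^d$. Nodes of the same color therefore have disjoint cubes. Nodes of different colors use different groups. So the blocks selected in Step 3 are disjoint.

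The number $r\nu_2(\mathbb R^d)=r-k\sum n_a$ is an integer. Hence the rounding in Step 4 is possible, and the total number of requested observations is $r$.

A regular cell contains at least $2wn\ge2n^\epsilon$ observations, and Steps 3 and 4 take only a bounded number from it. A non-regular cell loses none in Step 3. Step 4 asks it for at most $\lceil2r\mu_n(Q_a)\rceil\le n\mu_n(Q_a)$, since $2r\le n$. Every request can therefore be met.

**The good event.** Let $\mathcal E$ be the event on which the following two statements hold.

1. Every cell $Q_a\subset\Omega$ satisfies
$$\Big|\mu_n(Q_a)-\int_{Q_a}p\Big|\le n^{-\epsilon/3}\ell^d.\tag{11}$$
2. For every $y'\in n^{-3}\mathbb Z^d$ with $y'+[-\tau,\tau]^d\subset\Omega$, every group has at least $cn^{\epsilon/2}$ observations in this cube, and Algorithm 1 succeeds on them.

There are at most $Cr$ cells in $\Omega$, and $n\ell^d\ge n^\epsilon$. By Bernstein's inequality, (11) fails for a given cell with probability at most $2e^{-cn^{\epsilon/3}}$.

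There are at most $Cn^{3d}$ pairs of a grid point and a group. For each pair, the count is binomial with mean at least $c'n\tau^d=c'n^{\epsilon/2}$. Given which observations fall in the cube, they are independent with a $b^2$-flat density. The Chernoff bound and Lemma 1 then give $\mathrm P(\mathcal E^c)\le Ce^{-n^c}$.

The event $\mathcal E$ does not involve $\nu$. On it, every cell contained in $\Omega$ is regular. So, for a suitable constant $C$, every site with $\Delta(a)>C\ell$ is regular, is not the last of its run, and has no failed node.

**Decomposition of the error.** Work on $\mathcal E$. Let $\mu^*$ put mass $1/r$ on each selected observation. Call a node *inner* if its site satisfies $\Delta(a)>C\ell$, with $C$ large enough that its cube lies in $\Omega$. Let $\mu_y$ be the part of $\mu^*$ selected for an inner node $y$. Let $\mu_{\rm out}$ be the rest of $\mu^*$. Then
$$\mu^*-\nu=\sigma+\sigma_0+\sigma_1+\sigma_2,$$
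where $\sigma$ is as in Lemma S3 and
$$\sigma_0=\sum_{y\text{ inner}}(\mu_y-wU_y),\qquad\sigma_1=\mu_{\rm out}-\nu_2-w\sum_{y\text{ not inner}}U_y,$$
$$\sigma_2=-w\sum_{a\text{ not regular}}(U_{a+v_a}-U_a).$$

*The term $\sigma$.* Put $L=\lambda/(2\ell)$. By Lemma S3, $K_h*\psi_L*\sigma=0$. Lemma S2(a) with $s=d+1$ and the bound $|\sigma|(Q_a)\le C\ell^d$ give
$$|K_h*\sigma(z)|\le Ce^{-L^2h^2/8}\le Ce^{-cr^{2/d}h^2}.$$

*The term $\sigma_0$.* The derivatives of order $j$ of $u\mapsto K_h(z-y'-\tau u)$ are at most $C_jh^{-d}(\tau/h)^j$. Expand this function to degree $m$, use the bound on the score of the block, and then replace $y'$ by $y$. With $N\ge cn^{\epsilon/2}$ and $\tau/h\le n^{-\epsilon/(2d)}$, we obtain
$$|K_h*(\mu_y-wU_y)(z)|\le Cwh^{-d}\big\{N^{-m}+(\tau/h)^{m+1}+n^{-3}/h\big\}\le Cw/n.$$
There are at most $1/w$ nodes, so $|K_h*\sigma_0(z)|\le C/n$.

*The terms $\sigma_1$ and $\sigma_2$.* Both are carried by $\{\Delta\le C\ell\}$, whose distance from $z$ is at least $(\Delta(z)-C\ell)_+$. The total variation of $\sigma_1$ is at most $2$, and $|\sigma_2|(Q_a)\le C\ell^d$ for all $a$. Therefore
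$$|K_h*(\sigma_1+\sigma_2)(z)|\le Ch^{-d}\exp\Big\{-\frac{(\Delta(z)-C\ell)_+^2}{4h^2}\Big\}\le Ch^{-d}e^{-\Delta(z)^2/(8h^2)}.$$
The last step uses $(x-y)_+^2\ge x^2/2-y^2$ for $x,y\ge0$, together with $\ell\le Ch$. Adding the three bounds proves the proposition. ∎

## C Proof of Theorem 1

Let $\Delta_0=\min_{\Omega_0}\Delta>0$, and let $T_0$ be a large constant.

If $T\le T_0$, then each of the three cases in (7) forces $h\ge c$, because $h\ge r^{-1/d}\ge n^{-1/d}$. The estimator is then bounded, and the right side of the theorem is bounded below. We may therefore assume $T>T_0$. In particular, $n$ is large and $\ell$ and $\eta$ are small. Also $h\le T^{-2/3}$, since $\sqrt{\log(1/h)}\le h^{-1/2}$.

**The deconvolution kernel.** If $T\le1/h$, then $e^{4h^2T^2}\le e^4$. Otherwise $4h^2T^2\le(\gamma/4)\log(1/h)\le(\gamma/4)\log T$. In both cases Lemma S2(b) gives
$$|G(x)|\le C_sT^{d+\gamma/4}(1+T|x|)^{-s},\qquad\int G=1,\qquad K_h*G=\psi_T.\tag{12}$$

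**Sites near $\Omega_0$ are stable.** Let $a$ be a site with $\Delta(a)\ge\Delta_0/2$. For $|u|\le\Delta_0/4$ we have $|p(a-u)-p(a)|\le C|u|^\gamma$. On $|u|>\Delta_0/4$, both the supremum and the integral of $|G|$ decay faster than any power of $T$. Hence
$$|\mathrm Eq(a)-p(a)|\le CT^{-3\gamma/4}.$$
The variables $G(a-x_i)$ are bounded by $CT^{d+\gamma/4}$ and have variance at most $CT^{d+\gamma/2}$. Since $T\le n^{1/(2\beta+d)}$ and $\gamma\le\beta$, Bernstein's inequality gives
$$\mathrm P\{|q(a)-\mathrm Eq(a)|>T^{-\gamma/2}\}\le2\exp(-cnT^{-d-3\gamma/2})\le2\exp(-cn^{\beta/(4\beta+2d)}).$$
Let $\mathcal E'$ be the part of $\mathcal E$ on which none of these at most $Cr$ deviations occurs. Then $\mathcal E'$ has probability at least $1-Ce^{-n^c}$. On $\mathcal E'$, by (11),
$$|q(a)-\ell^{-d}\mu_n(Q_a)|\le C(T^{-\gamma/2}+\ell^\gamma+n^{-\epsilon/3})\le C\eta^2\le\eta^{3/2}.$$
The cells of all sites within distance $\eta$ of $a$ lie in $\Omega$, so they are regular. Thus every site with $\Delta(a)\ge\Delta_0/2$ is stable and has $|q(a)|\le C$. We work on $\mathcal E'$ in the next two steps.

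**The target (8) is admissible.** On a stable cell, $\ell^dq(a)$ differs from $\mu_n(Q_a)$ by a relative error of at most $2b\eta^{3/2}\le1/2$. In particular it is positive. There are at most $2b\ell^{-d}$ regular sites, so
$$\Big|\ell^d\sum_{a\text{ stable}}q(a)-\mu_n(V)\Big|\le2b\eta^{3/2}.$$
Since $\Omega$ contains a fixed cube, there are at least $c\ell^{1-d}$ runs with at least $c/\ell$ sites each. In each of them, the last $\lfloor\eta/\ell\rfloor\ge\eta/(2\ell)$ sites are regular but not stable. Hence $\mu_n(V^c)\ge c\eta$. It follows that $|\kappa-1|\le C\eta^{1/2}\le1/2$, and (8) is admissible.

**Comparison with a higher-order estimator.** Fix $z\in\Omega_0$, and put $\bar\nu=\ell^d\sum_{a\in\Lambda}q(a)\delta_a$. By (12) and $T\ell\le1/2$, its total variation is at most $CT$. The measure $\nu-\bar\nu$ is carried by the non-stable cells, which are at distance at least $\Delta_0/4$ from $z$. Since $T\le h^{-3/2}$,
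$$|K_h*(\nu-\bar\nu)(z)|\le CTh^{-d}e^{-\Delta_0^2/(32h^2)}\le CT^{-\beta}.$$

The function $x\mapsto q(x)(K_h*\psi_{1/\ell})(z-x)$ is band-limited to $2T+2/\ell\le3/\ell$. By (3), (12) and $2T\le1/\ell$,
$$K_h*\psi_{1/\ell}*\bar\nu(z)=K_h*\psi_{1/\ell}*q(z)=\psi_T*\mu_n(z).$$

For the remaining part of $K_h$, apply Lemma S2(a). Use $|q(a)|\le C$ at sites within $\Delta_0/2$ of $z$, and the total variation bound at the others. This gives
$$|(K_h-K_h*\psi_{1/\ell})*\bar\nu(z)|\le Ce^{-h^2/(8\ell^2)}+C_sTh^{s-d}.$$
For a large fixed $s$, the last term is at most $CT^{-\beta}$.

Combining these three displays with Proposition 1 yields
$$|\widehat p_h^*(z)-\psi_T*\mu_n(z)|\le C\{e^{-cr^{2/d}h^2}+T^{-\beta}\}\qquad\text{on }\mathcal E'.\tag{13}$$

**The risk.** Let $P_z$ be the Taylor polynomial of $p$ at $z$ of degree $\beta_0$. The vanishing moments of $\psi$ give $\psi_T*P_z(z)=p(z)$. For $|u|\le\Delta_0/2$, we have $|(p-P_z)(z-u)|\le C|u|^\beta$. The region $|u|>\Delta_0/2$ contributes at most $CT^{-\beta}$ to $\psi_T*(p-P_z)(z)$, because $\psi$ decays rapidly and $\int p=1$.

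So $\psi_T*\mu_n(z)$ has bias at most $CT^{-\beta}$. The same splitting bounds its variance by $CT^d/n\le CT^{-2\beta}$. Outside $\mathcal E'$ we use $\widehat p_h^*\le h^{-d}\le n$, which contributes at most $Cn^2e^{-n^c}\le CT^{-2\beta}$ to the MSE. By (13) and (7),
$$\mathcal R(\widehat p_h^*)\le C\Big\{e^{-cr^{2/d}h^2}+\Big(\frac{h^2}{\log(1/h)}\Big)^\beta+r^{-2\beta/d}+n^{-2\beta/(2\beta+d)}\Big\}.$$

The third term can be dropped. If it exceeds the first, then $h^2\ge c'r^{-2/d}\log r$. Since $\log(1/h)\le d^{-1}\log r$, it is then at most a constant times the second. ∎

## D Proof of Theorem 2

After a translation, $\Omega_0$ contains the ball $\mathbb B_{2\rho}$ of radius $2\rho$ about the origin. Let $\|\cdot\|$ be the norm of $L_2(\mathbb B_{2\rho})$. For every $p\in\mathcal P_\beta$,
$$\mathcal R(\widetilde p)\ge c\,\mathrm E_p\|\widetilde p-p\|^2.$$
Let $p_0$ be the uniform density on $\Omega$. We first prove two deterministic bounds. Both hold for every probability measure $\mu$ with at most $r$ atoms and every $\mathbf H$. In this section, $h$ denotes the operator norm of $\mathbf H$.

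**A small bandwidth reveals the gaps.** For a large fixed $L$, the function $(1-|x|^2)\psi(Lx)^2$ has integral
$$L^{-d}\Big(\int\psi^2-L^{-2}\int|x|^2\psi^2\Big)>0.$$
Normalize it to a function $f$ with $\int f=1$. This function is band-limited, and $f\le0$ outside the unit ball.

Put $u=\rho(2r)^{-1/d}$, and use Lemma S2(b) to write $f_{1/u}=K_{\mathbf H}*G$. Define $\phi=|\Omega|^{-1}-K_{\mathbf H}*\mu$ on all of $\mathbb R^d$. Then
$$G*\phi=|\Omega|^{-1}-f_{1/u}*\mu.$$
At least half of $\mathbb B_\rho$, by volume, is at distance at least $u$ from every atom. On that part $G*\phi\ge|\Omega|^{-1}$. Hence $\|G*\phi\|_{L_2(\mathbb B_\rho)}\ge c$.

Split $\phi$ into its parts inside and outside $\mathbb B_{2\rho}$. By Young's inequality, the first part contributes at most $\|G\|_1\|\phi\|$ to this norm. At each point of $\mathbb B_\rho$, the second contributes at most
$$|\Omega|^{-1}\int_{|x|\ge\rho}|G|+\sup_{|x|\ge\rho}|G|.$$
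Lemma S2(b) therefore gives $c\le e^{C_1r^{2/d}h^2}(C\|\phi\|+C_su^{s-d})$, with $C_1$ independent of $s$. Taking $s\ge d+2\beta$, we obtain
$$\|K_{\mathbf H}*\mu-p_0\|\ge ce^{-C_1r^{2/d}h^2}-Cr^{-2\beta/d}.\tag{14}$$

**A large bandwidth erases oscillations.** Let $\chi$ be a nonzero smooth even function supported in $\mathbb B_\rho$. For $t\ge1$, put
$$g_j(x)=\chi(x)\sin(te_j\cdot x),\qquad p_t=p_0+\alpha t^{-\beta}\sum_{j=1}^dg_j.$$
Each $g_j$ is odd, so it integrates to zero. For a small fixed $\alpha>0$, we have $p_t\in\mathcal P_\beta$ for all $t\ge1$. By the Riemann–Lebesgue lemma,
$$\int g_jp_t=\alpha t^{-\beta}\Big\{\tfrac12\int\chi^2+o(1)\Big\}\qquad(t\to\infty).$$

Choose $j$ with $|\mathbf He_j|\ge h/\sqrt d$. Within distance $t/(2\sqrt d)$ of $\pm te_j$, we have $|\mathbf H\xi|\ge ht/(2\sqrt d)$. Outside these two balls, $|\mathcal Fg_j|$ has integral at most $Ct^{-\beta-1}$. Thus
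$$\Big|\int g_j\,(K_{\mathbf H}*\mu)\Big|\le\|K_{\mathbf H}*g_j\|_\infty\le C\big\{e^{-h^2t^2/(8d)}+t^{-\beta-1}\big\}.$$
By the Cauchy–Schwarz inequality, there is a constant $t_0$ such that
$$\|K_{\mathbf H}*\mu-p_t\|\ge ct^{-\beta}\qquad\text{if }t\ge t_0\text{ and }h^2t^2\ge8d(\beta+1)\log t.\tag{15}$$

**The full-sample term.** Let $\chi_1$ be smooth and supported in $\mathbb B_\rho$, with $\int\chi_1=0$ and $\chi_1(0)=1$. Put $u_n=n^{-1/(2\beta+d)}$. For small $\alpha$, the density $p_0+\alpha u_n^\beta\chi_1(\cdot/u_n)$ belongs to $\mathcal P_\beta$. It differs from $p_0$ by $\alpha u_n^\beta$ at the origin. The Kullback–Leibler divergence between the two $n$-fold products is at most $Cnu_n^{2\beta+d}=C$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives
$$\mathcal R(\widetilde p)\ge cn^{-2\beta/(2\beta+d)}.\tag{16}$$

**Proof of (9).** Take $t=C_2r^{1/d}$, where $C_2\ge t_0$ is so large that $8d(\beta+1)C_1/C_2^2\le\beta/2$. This $t$ is deterministic.

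If the realized bandwidth satisfies the condition in (15), then $\|\widetilde p-p_t\|\ge ct^{-\beta}$. Otherwise $e^{-C_1r^{2/d}h^2}\ge t^{-\beta/2}$. In that case (14) and $\|p_t-p_0\|\le Ct^{-\beta}$ give
$$\|\widetilde p-p_t\|\ge ct^{-\beta/2}-Ct^{-\beta}\ge ct^{-\beta}$$
for all $r$ above a constant.

So $\|\widetilde p-p_t\|\ge cr^{-\beta/d}$ for every realization. Smaller values of $r$ follow because the class of estimators grows with $r$. Together with (16), this proves (9).

**Proof of (10).** Take $t=C_3\sqrt{\log(1/h)}/h$. Then $h^2t^2=C_3^2\log(1/h)$ and $\log t\le\log C_3+\frac32\log(1/h)$. For a large constant $C_3$, the conditions of (15) hold for all $h\le1/2$. Hence
$$\mathcal R(\widetilde p)\ge c\{h^2/\log(1/h)\}^\beta.$$
By (14) and (9),
$$e^{-2C_1r^{2/d}h^2}\le C\mathcal R(\widetilde p)+Cr^{-4\beta/d}\le C\mathcal R(\widetilde p).$$
These two bounds and (16) prove (10). Every density used vanishes outside $\Omega$. ∎

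## E Proofs of Corollary 1 and Proposition 2

**Proof of Corollary 1.** For the stated bandwidth, the first term of Theorem 1 is $r^{-cC_*^2}\le r^{-2\beta/d}$. For $r\ge r_0$ we have $\log(1/h)\ge(\log r)/(2d)$, so the second term is $O(r^{-2\beta/d})$. The matching lower bound is (9).

Conversely, suppose that the risk is $O(r^{-2\beta/d})$. The first term of (10) forces $r^{2/d}h^2\ge c\log r$ for large $r$. The second forces $h^2\le Cr^{-2/d}\log(1/h)\le Cr^{-2/d}\log r$. ∎

**Proof of Proposition 2.** Choose $\alpha'\in(1/d,\alpha)$. Let $Z$ be the union of the balls of radius $r^{-\alpha'}$ about the selected points. Its volume is at most $Cr^{1-\alpha'd}$, which tends to zero. By Fubini's theorem and Fatou's lemma, $\liminf\mathrm P(z\in Z)=0$ for almost every $z$.

For $z\notin Z$ and a large fixed $s$,
$$\widehat p_h^*(z)\le h^{-d}\exp\{-r^{-2\alpha'}/(2h^2)\}\le C_sh^{s-d}r^{s\alpha'}=O\big(r^{\alpha d-s(\alpha-\alpha')}\big)\to0.$$
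Hence $\mathrm{MSE}(\widehat p_h^*(z))\ge\{p(z)-o(1)\}_+^2\,\mathrm P(z\notin Z)$, and the claim follows. ∎
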